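\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Mean Field Type Control with Pairwise Interactions\\ and Newton's Third Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bensoussan, Cheung and Yam solved a control problem with nonlinear drift in a Hilbert space, but their application to mean field type control has a linear drift. We treat drifts which contain an interaction $\int k(x,y)\,dm(y)$. The control cost is quadratic, the state costs have convex lifts with Lipschitz gradient, the running one is uniformly convex, and the noise is additive, idiosyncratic and possibly zero. Let $k$ be $C^2$ with bounded first derivative. Suppose that $k(x,y)+k(y,x)$ is affine and that $|x-y|\,|D^2k(x,y)|$ is bounded. If the control acts in all directions and is cheap enough, then for every horizon and initial law the forward-backward system has a unique solution, which gives the unique optimal control as a Lipschitz feedback. The threshold and the Lipschitz constant do not depend on the horizon, the law or the noise. Conversely, both conditions on $k$ are necessary for this to hold for $\pm k$ and all affine terms in the drift. We also solve the control problem for the Vlasov and Vlasov--Fokker--Planck equations with a weak, smooth, odd force with decaying derivatives, uniformly in the horizon. Without noise we obtain classical solutions of the Bellman equations.
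\end{abstract}

\section{INTRODUCTION}

The global theory of mean field type control with convex costs was built for linear dynamics. Carmona and Delarue \cite{CD} solved the forward-backward system of the maximum principle when the drift is affine in the state, its mean and the control. Gangbo and M\'esz\'aros \cite{GM} obtained global classical solutions in the deterministic case from displacement convexity of the Lagrangian and the costs. Bansil and M\'esz\'aros \cite{BM} enlarged the class of solvable problems by canonical transformations, for Hamiltonians with bounded second derivatives. Bensoussan, Cheung and Yam \cite{BCY} proposed a way to handle a nonlinear drift. In a Hilbert space, they assumed that its second derivative is at most $b/(1+|x|)$, and they balanced this against a bound $|z|\le\alpha|x|$ on the adjoint state. Their condition on $b$ deteriorates with the horizon, and their mean field application has a linear drift. Bensoussan, Wong, Yam and Yuan \cite{BWYY} developed this cone property in the Wasserstein space, and Bensoussan, Huang, Tang and Yam \cite{BHTY1,BHTY2} carried it to stochastic problems. These works allow a nonlinear dependence on the control, but they ask the second derivatives of the drift to decay far from the origin; see \cite[(3.11)]{BHTY2}. The basic drift of the theory of interacting particles, $\int K(x-y)\,dm(y)$, is translation invariant, so it has such decay only if $K$ is affine.

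Problems with an interaction in the drift have been studied by other methods. Fornasier and Solombrino \cite{FS} proved existence for the control of Vlasov type equations within a class of feedbacks whose Lipschitz bound is imposed in advance. Bonnet and Rossi \cite{BR} asked when this regularity holds intrinsically. They proved it for compactly supported laws when the convexity of the control cost exceeds a threshold depending on the horizon and the support. Carrillo, Pimentel and Voskanyan \cite{CPV} studied the optimality system for aggregation-diffusion on the torus, and Bonnet and Frankowska \cite{BF} proved local semiconcavity of the value function. Turnpike theorems for nonlinear mean field problems can be found in \cite{CCDE,BCST}. We know of no result which gives uniqueness and a Lipschitz feedback, for all horizons and all square integrable laws, for a general class of nonlinear interactions with costs of quadratic growth.

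We determine the pairwise interactions $\int k(x,y)\,dm(y)$ to which the convex theory extends. Up to an affine term, which can be moved to the linear part of the drift, the conditions are
\[
k(x,y)=-k(y,x),\qquad \sup_{x,y}|x-y|\,|D^2k(x,y)|<\infty .
\]
The first is the law of action and reaction. The second is the hypothesis of \cite{BCY}, with the distance between two agents in place of the distance to the origin. Consider costs as in Section \ref{sec:model} and a control acting in all directions. For such a kernel, Lipschitz but of any size, cheap control gives a unique optimal control with a Lipschitz feedback, uniformly in the horizon, the initial law and the noise (Theorem \ref{thm:main}). The dependence of the costs on the law need not be small. No other Lipschitz $C^2$ kernel has this property for both signs and all affine terms in the drift (Theorem \ref{thm:iff}). For a convolution kernel with $K(0)=0$ which is not odd, the deterministic Bellman equation fails already for the simplest quadratic cost, however short the horizon (Theorem \ref{thm:shock}). We then treat Newtonian dynamics, where only the acceleration is controlled and the second condition fails in phase space. The conclusion still holds for weak odd forces with decaying derivatives (Theorem \ref{thm:vlasov}). We do not treat common noise or the master equation.

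The main idea is to compare the adjoint state of an agent with that of another agent, instead of with zero. A law invariant Lipschitz map on $L^2$ is pointwise Lipschitz, a known fact \cite{CD,CSS}, and this gives a cone property for pairs. For an antisymmetric kernel only differences of adjoint states enter the Hamiltonian, by the symmetrization familiar from vortex dynamics \cite{Sch}. The estimates therefore close in $L^2$, although the lifted drift is in general not Fr\'echet differentiable. We pass from local to global solutions as in Delarue \cite{De} and \cite{BCY}. In the Newtonian case a fast encounter makes the Hamiltonian very far from convex, but only briefly. We control this by a multiplier of Morawetz type, inspired by the kinetic estimates of \cite{LP} and the two-particle estimates of \cite{CKSTT}.

Section \ref{sec:model} sets up the model and Section \ref{sec:system} the forward-backward system. Section \ref{sec:apriori} contains the \textit{a priori} estimates and Section \ref{sec:local} the local solution. In Section \ref{sec:global} we obtain the global solution, its uniqueness, the Bellman equation and the stationary case. Section \ref{sec:converse} proves the converse results, and Section \ref{sec:vlasov} deals with the Vlasov equation.

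\section{THE MODEL}\label{sec:model}

\subsection{ASSUMPTIONS}

Let $W$ be a Brownian motion, $\cF_0$ an atomless $\sigma$-algebra independent of $W$, and $(\cF_s)$ the completed filtration they generate. We write $\cH=L^2(\Omega;\R^n)$, with scalar product $\ip{\cdot}{\cdot}$ and norm $\|\cdot\|$, and $\cH_t$ for its $\cF_t$-measurable part. Euclidean and matrix operator norms are denoted by $|\cdot|$. For $X\in\cH$, let $X'$ be its copy on the second factor of $\Omega\times\Omega$. The symbol $\E'$ integrates over that factor and $\E$ over both. We set
\[
\widehat X=(X,X'),\qquad [X]=X-X',\qquad\text{so that}\qquad \E|[X]|^2\le\E|\widehat X|^2=2\|X\|^2 .
\]

The kernel $k:\R^n\times\R^n\to\R^n$ is always $C^1$ with $|Dk|\le\gamma$. Its lift and the G\^ateaux derivative of the lift are
\[
\cK(X)=\E'k(\widehat X),\qquad D\cK(X)\xi=\E'\big(Dk(\widehat X)\widehat\xi\,\big).
\]
The next two conditions are assumed only where stated:
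\begin{gather}
k(x,y)=-k(y,x),\label{K1}\\
|x-y|\,|Dk(p)-Dk(\tilde p)|\le b\,|p-\tilde p|\qquad\text{for all }p=(x,y),\ \tilde p\in\R^{2n}.\label{K2}
\end{gather}

\begin{rem}\label{rem:kernel}
If $k$ is $C^2$ and $|x-y|\,|D^2k(x,y)|\le b_0$, then \eqref{K2} holds with $b=\max(2b_0,6\gamma)$. Indeed, when $|p-\tilde p|\le|x-y|/3$ we integrate $D^2k$ along the segment, and otherwise we use $|Dk|\le\gamma$. Examples satisfying both conditions are $k=K(x-y)$ with the vortex blob kernel $K(z)=z^\perp/(\epsilon^2+|z|^2)$, or with a bounded confidence kernel $K(z)=-\varphi(|z|^2)z$, $\varphi\in C^2_c$. For nonlinear $K$, variations supported on small events show that $\cK$ is not Fr\'echet differentiable at $0$, so the theorems of \cite{BCY} do not apply.
\end{rem}

The rest of the drift is $\cA(s)X+c(s)$, where $\cA(s)X=A(s)X+\bar A(s)\E X$. The coefficients $A,\bar A,c$ are deterministic and continuous, with
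\begin{equation}\label{lin}
|A(s)|+|\bar A(s)|\le a .
\end{equation}
The matrices $B$ and $\sigma$ are constant, and $\sigma$ may be degenerate or zero.

The costs $F,F_T:\cH\to\R$ are Fr\'echet differentiable and depend only on the law of their argument. With $\cR_F(X,\xi)=F(X+\xi)-F(X)-\ip{DF(X)}{\xi}$, we assume that
\begin{equation}\label{cost}
\frac\nu2\|\xi\|^2\le\cR_F(X,\xi)\le\frac M2\|\xi\|^2,\qquad 0\le\cR_{F_T}(X,\xi)\le\frac{M_T}2\|\xi\|^2 ,
\end{equation}
where $\nu,M,M_T>0$ are fixed numbers, independent of the horizon.

We shall use a standard fact. If a function $U$ and a map $G$ on a Hilbert space satisfy
\begin{equation}\label{C11}
|U(X+\xi)-U(X)-\ip{G(X)}{\xi}|\le\frac L2\|\xi\|^2\qquad\text{for all }X,\xi,
\end{equation}
then $G=DU$ is $L$-Lipschitz. This is the cocoercivity of the gradient of the convex function $U+\frac L2\|\cdot\|^2$.

\subsection{THE PROBLEM}

A control is a progressively measurable process $v$ with $\int_t^T\|v_s\|^2ds<\infty$. For $X\in\cH_t$, the state solves
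\begin{equation}\label{state}
dX_s=\big(\cA(s)X_s+c(s)+\cK(X_s)+Bv_s\big)ds+\sigma\,dW_s,\qquad X_t=X .
\end{equation}
The cost and the value function are
\begin{equation}\label{J}
J_{Xt}(v)=\int_t^T\Big(F(X_s)+\frac12\|v_s\|^2\Big)ds+F_T(X_T),\qquad V(X,t)=\inf_vJ_{Xt}(v).
\end{equation}
The case $B=\sqrt\mu\,I$ describes a control which acts in all directions at the price $|v|^2/(2\mu)$. Large $\mu$ means cheap control.

\section{NECESSARY CONDITIONS OF OPTIMALITY}\label{sec:system}

\subsection{THE SYSTEM}

The maximum principle leads to the control $u=-B^*Z$, where
\begin{equation}\label{FB}
\left\{\begin{aligned}
Y_s&=X+\int_t^s\big(\cA Y_r+c+\cK(Y_r)-BB^*Z_r\big)dr+\sigma(W_s-W_t),\\
Z_s&=\E\Big(DF_T(Y_T)+\int_s^T\big(\cA^*Z_r+D\cK(Y_r)^*Z_r+DF(Y_r)\big)dr\,\Big|\,\cF_s\Big).
\end{aligned}\right.
\end{equation}
A solution is an adapted pair in $C([t,T];\cH)^2$.

If a random vector $\Phi$ on $\Omega\times\Omega$ changes sign when the factors are exchanged, then
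\begin{equation}\label{sym}
\ip{Z}{\E'\Phi}=\frac12\E\big([Z]\cdot\Phi\big).
\end{equation}
Under \eqref{K1}, this and the Cauchy--Schwarz inequality show that $\cK$ is $\gamma$-Lipschitz. Moreover $D_2k(y,x)=-D_1k(x,y)$, so
\begin{equation}\label{adj}
D\cK(Y)^*Z=\E'\big(D_1k(\widehat Y)^*[Z]\big).
\end{equation}

\subsection{DECOUPLING}

We call \emph{field} a map $\Gamma:\cH\to\cH$ of the form $\Gamma(X)=g(X,m)$, where $m$ is the law of $X$ and $g(\cdot,m)\in L^2_m$. The gradient of a law invariant $C^1$ function is a field, by a theorem of Lions; see \cite{WZ}. Every joint law can be realized on $\cF_0$, so a field and its Lipschitz constant are determined by its restriction to any $\cH_t$.

\begin{definition}\label{def:regular}
The problem is \emph{regular with constant $L$} if there are $L$-Lipschitz fields $\Gamma(\cdot,s)$, $0\le s\le T$, such that for all $t$ and $X\in\cH_t$:
\begin{enumerate}
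\item[(a)] the system \eqref{FB} has a solution with $Z_s=\Gamma(Y_s,s)$;
\item[(b)] $u=-B^*Z$ is the unique optimal control;
\item[(c)] $V(\cdot,t)$ is Fr\'echet differentiable and $D_XV(X,t)=\Gamma(X,t)$.
\end{enumerate}
\end{definition}

In that case $V(X,t)=V(0,t)+\int_0^1\ip{\Gamma(\theta X,t)}{X}d\theta$ depends only on the law of $X$, and we regard $V$ as a function on $\cH\times[0,T]$.

The following lemma is known \cite{CD,CSS}. We include a short proof.

\begin{lem}\label{lem:cone}
If $\Gamma$ is an $L$-Lipschitz field and $Z=\Gamma(Y)$, then
\begin{equation}\label{cone}
|[Z]|\le L\,|[Y]|\quad\text{almost surely.}
\end{equation}
Moreover $g(\cdot,m)$ can be chosen $L$-Lipschitz on $\R^n$.
\end{lem}

\begin{proof}
Let $X_1,X_2\in\cH$ be independent with the law $m$ of $Y$. Let $E$ be the event $|g(X_1,m)-g(X_2,m)|>L|X_1-X_2|$. Put $\tilde X=X_2$ on $E$ and $\tilde X=X_1$ elsewhere. Since $E$ is symmetric in $X_1,X_2$, the law of $\tilde X$ is $m$. Hence
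\[
\E\big(|g(X_1,m)-g(X_2,m)|^21_E\big)=\|\Gamma(X_1)-\Gamma(\tilde X)\|^2\le L^2\,\E\big(|X_1-X_2|^21_E\big),
\]
and $E$ is null. This proves \eqref{cone}. It follows that the support of the law of $(Y,Z)$ is the graph of an $L$-Lipschitz function, which extends to $\R^n$ by Kirszbraun's theorem.
\end{proof}

\section{\textit{A PRIORI} ESTIMATES}\label{sec:apriori}

Let $(Y,Z)$ solve \eqref{FB} and let $u=-B^*Z$. Given $\xi_t\in\cH_t$ and a control $w$, write $Y+\xi$ for the state which starts from $X+\xi_t$ under the control $u+w$. The noise cancels, and
\begin{equation}\label{xi}
\dot\xi=\cA\xi+\cK(Y+\xi)-\cK(Y)+Bw .
\end{equation}
We define
\[
\Delta(\xi_t,w)=J_{X+\xi_t,t}(u+w)-J_{Xt}(u)-\ip{Z_t}{\xi_t},
\]
and
\[
r(p,h)=k(p+h)-k(p)-Dk(p)h,\qquad \cR_k(Y,\xi)=\E'r(\widehat Y,\widehat\xi\,).
\]
Since $\xi$ and $\dot\xi$ are adapted, the second line of \eqref{FB} gives
\[
\frac d{ds}\ip{Z}{\xi}=-\ip{DF(Y)}{\xi}+\ip{Z}{\cR_k(Y,\xi)}-\ip uw .
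\]
Integrating, we obtain the identity behind the sufficiency proof of \cite{BCY}:
\begin{equation}\label{identity}
\Delta(\xi_t,w)=\int_t^T\Big(\frac12\|w\|^2+\cR_F(Y,\xi)+\ip{Z}{\cR_k(Y,\xi)}\Big)ds+\cR_{F_T}(Y_T,\xi_T).
\end{equation}
It holds without \eqref{K1} and \eqref{K2}.

\subsection{FIRST ESTIMATE}

\begin{prop}\label{prop:first}
We assume \eqref{K1} and \eqref{K2}. If $Y,Z\in\cH$ satisfy \eqref{cone}, then
\[
|\ip{Z}{\cR_k(Y,\xi)}|\le\frac{bL}2\|\xi\|^2\qquad\text{for all }\xi\in\cH .
\]
\end{prop}

\begin{proof}
We have $r(p,h)=\int_0^1(Dk(p+\theta h)-Dk(p))h\,d\theta$, so $|x-y|\,|r(p,h)|\le\frac b2|h|^2$. By \eqref{sym} and \eqref{cone},
\[
|\ip{Z}{\cR_k(Y,\xi)}|\le\frac L2\,\E\big(|[Y]|\,|r(\widehat Y,\widehat\xi\,)|\big)\le\frac{bL}4\,\E|\widehat\xi\,|^2=\frac{bL}2\|\xi\|^2 .\qedhere
\]
\end{proof}

\subsection{SECOND ESTIMATE}

A positive continuous function $L(\cdot)$ on $[0,T]$ with $L(T)\ge M_T$ will be called a \emph{barrier} if it has the following property. For every $t$, every solution of \eqref{FB} such that
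\begin{equation}\label{cone2}
|[Z_s]|\le2L(s)\,|[Y_s]|\quad\text{a.s., for each }s\in[t,T],
\end{equation}
and every $\xi_t\in\cH_t$, we have
\begin{align}
\Delta(\xi_t,w)&\ge-\frac{L(t)}2\|\xi_t\|^2+\frac14\int_t^T\|w\|^2ds\qquad\text{for all }w,\label{lower}\\
\inf_w\Delta(\xi_t,w)&\le\frac{L(t)}2\|\xi_t\|^2 .\label{upper}
\end{align}

For $B=\sqrt\mu\,I$, we define $\lambda>0$ and $\ell\ge0$ by
\begin{equation}\label{lambda}
\mu\lambda^2=2(a+\gamma+b)\lambda+M,\qquad \ell=\frac{2b}\mu\log_+\frac{M_T}\lambda,
\end{equation}
and we consider the condition
\begin{equation}\label{cheap}
2b\lambda+(a+\gamma)\ell+\mu\ell^2\le\frac\nu2 .
\end{equation}
It involves neither $T$, nor $\sigma$, nor $c$. As $\mu\to\infty$ we have $\lambda\sim\sqrt{M/\mu}$ and $\ell=O(\mu^{-1}\log\mu)$. So \eqref{cheap} holds for all large $\mu$, whatever the other constants. For fixed $\mu$ it holds for small $b$.

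\begin{prop}\label{prop:second}
We assume \eqref{K1}, \eqref{K2}, $B=\sqrt\mu\,I$ and \eqref{cheap}. Then
\[
L(s)=\lambda+\pi(s),\qquad \pi(s)=\frac{M_T}{1+\mu M_T(T-s)},
\]
is a barrier.
\end{prop}

\begin{proof}
By \eqref{cone2} and Proposition \ref{prop:first}, $|\ip Z{\cR_k}|\le bL(s)\|\xi\|^2$. Note that $\dot\pi=\mu\pi^2$ and $\mu\lambda\ge a+\gamma+b$.

For \eqref{upper} we solve \eqref{xi} with $w=-\sqrt\mu\,L(s)\xi$. The sum of $\frac d{ds}\big(\frac L2\|\xi\|^2\big)$ and the integrand of \eqref{identity} is at most
\[
\frac12\big(\dot L+2(a+\gamma+b)L+M-\mu L^2\big)\|\xi\|^2=(a+\gamma+b-\mu\lambda)\,\pi\,\|\xi\|^2\le0 .
\]
We integrate and use $\cR_{F_T}\le\frac12L(T)\|\xi_T\|^2$.

For \eqref{lower} we write $L\le2\lambda+(\pi-\lambda)_+$ and set $l(s)=2b\int_s^T(\pi-\lambda)_+dr$. Since $\frac d{ds}\log\pi=\mu\pi$, we have $0\le l\le\ell$. Integration by parts and \eqref{xi} give
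\begin{align*}
\int_t^Tb(\pi-\lambda)_+\|\xi\|^2ds&=\frac{l(t)}2\|\xi_t\|^2+\int_t^Tl\,\ip{\xi}{\dot\xi}\,ds\\
&\le\frac\ell2\|\xi_t\|^2+\int_t^T\Big(\big((a+\gamma)\ell+\mu\ell^2\big)\|\xi\|^2+\frac14\|w\|^2\Big)ds .
\end{align*}
We insert this in \eqref{identity} and use \eqref{cost} and \eqref{cheap}. We obtain $\Delta\ge-\frac\ell2\|\xi_t\|^2+\frac14\int_t^T\|w\|^2ds$. Finally $\mu\ell^2\le\nu\le M\le\mu\lambda^2$, so $\ell\le L(t)$.
\end{proof}

\section{LOCAL SOLUTION}\label{sec:local}

The term \eqref{adj} is in general not Lipschitz on $\cH\times\cH$. We truncate it, and then show that the truncation is never active.

\begin{prop}\label{prop:local}
We assume \eqref{K1} and \eqref{K2}, and we fix $\Lambda>0$. There are $h,C>0$, depending only on $\Lambda,a,\gamma,b,M,|B|$, with the following property. Let $t_1\le T$ and let $\Gamma_1$ be an $L_1$-Lipschitz field with $L_1\le\Lambda/2$. Then there are fields $\Gamma(\cdot,t)$, for $(t_1-h)_+\le t\le t_1$, with Lipschitz constant $L_1+C(t_1-t)$. For each such $t$ and each $X\in\cH_t$, the system \eqref{FB} on $[t,t_1]$, with $\Gamma_1$ in place of $DF_T$, has a solution with $Z_s=\Gamma(Y_s,s)$.
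\end{prop}

\begin{proof}
Let $\Pi_\rho$ be the projection of $\R^n$ onto the closed ball of radius $\rho$ centred at $0$. For $p=(x,y)$, put $\tau(p,q)=D_1k(p)^*\Pi_{\Lambda|x-y|}q$. By \eqref{K2},
\[
|\tau(p,q)-\tau(\tilde p,\tilde q)|\le b\Lambda|p-\tilde p|+\gamma\big(|q-\tilde q|+\sqrt2\Lambda|p-\tilde p|\big).
\]
We replace $D\cK(Y)^*Z$ in \eqref{FB} by $\E'\tau(\widehat Y,[Z])$, which is globally Lipschitz on $\cH\times\cH$. For small $h$, the right hand side of the truncated system is a contraction on adapted pairs in $C([t,t_1];\cH)^2$, for the norm $(\Lambda+1)\sup_s\|Y_s\|+\sup_s\|Z_s\|$. So there is a unique solution, and we set $\Gamma(X,t)=Z_t$.

Consider the Picard iterates starting from $(X,0)$. At time $s$, each is a measurable function of $X$ and $(W_r-W_t)_{t\le r\le s}$, and this function is determined by the law of $X$. Hence $\Gamma(\cdot,t)$ is a field. Uniqueness on $[s,t_1]$ gives $Z_s=\Gamma(Y_s,s)$.

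For two initial data $X,\tilde X$, let $y=\sup_s\|Y_s-\tilde Y_s\|$ and $z=\sup_s\|Z_s-\tilde Z_s\|$. Then
\[
y\le\|X-\tilde X\|+C_1(t_1-t)(y+z),\qquad z\le L_1y+C_1(t_1-t)(y+z).
\]
For small $h$ this gives $z\le(L_1+C(t_1-t))\|X-\tilde X\|$. We decrease $h$ so that $Ch\le\Lambda/2$. Lemma \ref{lem:cone} then gives $|[Z_s]|\le\Lambda|[Y_s]|$. By \eqref{adj}, the pair solves the original system.
\end{proof}

\section{GLOBAL SOLUTION}\label{sec:global}

\subsection{STATEMENT OF RESULTS}

\begin{prop}\label{prop:continuation}
We assume \eqref{K1} and \eqref{K2}. If $L(\cdot)$ is a barrier, the problem is regular with constant $\max L$.
\end{prop}

\begin{proof}
Take $h,C$ from Proposition \ref{prop:local} with $\Lambda=2\max L$. Decrease $h$ so that $L(t_1)+Ch\le2L(t)$ whenever $|t_1-t|\le h$.

Suppose that fields satisfying (a), (b), (c) have been constructed on $[t_1,T]$, and that $\Gamma(\cdot,s)$ is $L(s)$-Lipschitz there. This is true for $t_1=T$, with $\Gamma(\cdot,T)=DF_T$. We apply Proposition \ref{prop:local} to $\Gamma_1=\Gamma(\cdot,t_1)$ and continue each local solution from $Y_{t_1}$. For $(t_1-h)_+\le t\le t_1$ this gives (a), and Lemma \ref{lem:cone} gives \eqref{cone2}. Now \eqref{lower} with $\xi_t=0$ proves (b). Consequently
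\[
\inf_w\Delta(\xi_t,w)=V(X+\xi_t,t)-V(X,t)-\ip{\Gamma(X,t)}{\xi_t}.
\]
So \eqref{lower} and \eqref{upper} give \eqref{C11} with the constant $L(t)$. This proves (c) and shows that $\Gamma(\cdot,t)$ is $L(t)$-Lipschitz. We reach $t=0$ in finitely many steps.
\end{proof}

Propositions \ref{prop:second} and \ref{prop:continuation} prove the following theorem.

\begin{thm}\label{thm:main}
We assume \eqref{K1}--\eqref{cost}, $B=\sqrt\mu\,I$ and \eqref{cheap}. Then, for every horizon $T$ and all $\sigma$ and $c$, the problem \eqref{state}, \eqref{J} is regular with constant $\lambda+M_T$.
\end{thm}

The rest of this section applies to any regular problem. We shall use it again for the Vlasov equation, where \eqref{K2} fails.

\subsection{OPTIMAL CONTROL}

\begin{thm}\label{thm:unique}
Let the problem be regular. Then $V$ and $\Gamma$ are continuous on $\cH\times[0,T]$, and every control satisfies
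\begin{equation}\label{square}
J_{Xt}(v)=V(X,t)+\frac12\int_t^T\|v_s+B^*\Gamma(X_s,s)\|^2ds .
\end{equation}
The system \eqref{FB} has exactly one solution. In particular, the maximum principle is sufficient for optimality.
\end{thm}

\begin{proof}
Here $C$ may depend on $T$. Comparison with one solution on $[0,T]$ gives $\|\Gamma(X,s)\|\le C(1+\|X\|)$. By Gronwall's lemma, the solution in (a) obeys the same bound. For $X\in\cH_0$ and $t<s$,
\[
\Gamma(X,t)-\Gamma(X,s)=\E\big(Z_t-Z_s+\Gamma(Y_s,s)-\Gamma(X,s)\,\big|\,\cF_t\big),
\]
which has norm at most $C(1+\|X\|)\sqrt{s-t}$. Thus $\Gamma$ is continuous. The closed loop equation has a unique solution, so
\begin{equation}\label{flow}
V(X,t)=\int_t^s\Big(F(Y_r)+\frac12\|u_r\|^2\Big)dr+V(Y_s,s),
\end{equation}
and $V$ is continuous too.

By density, it suffices to prove \eqref{square} for $v\in C([t,T];\cH)$. Fix $s$, and let $Y,u$ be optimal from $(X_s,s)$. Then $X_{s+h}-Y_{s+h}=hB(v_s-u_s)+o(h)$ in $\cH$. By \eqref{flow} and (c), the continuous function
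\[
s\mapsto V(X_s,s)+\int_t^s\Big(F(X_r)+\frac12\|v_r\|^2\Big)dr
\]
has the right derivative
\[
-\ip{u_s}{v_s-u_s}+\frac12\|v_s\|^2-\frac12\|u_s\|^2=\frac12\|v_s+B^*\Gamma(X_s,s)\|^2 .
\]
This is continuous in $s$, and \eqref{square} follows.

Now let $(\tilde Y,\tilde Z)$ be any solution of \eqref{FB}, with control $\tilde u$. We apply \eqref{identity} to it with $\xi_t=0$. We have $|r(\widehat{\tilde Y},\widehat\xi\,)|\le\varepsilon\,|\widehat\xi\,|$, where $0\le\varepsilon\le2\gamma$ and $\varepsilon\to0$ in measure as $w\to0$ in $L^2$. By dominated convergence, $\varepsilon|\tilde Z|\to0$ in $L^2([t,T]\times\Omega\times\Omega)$. Hence
\begin{equation}\label{critical}
J_{Xt}(\tilde u+w)-J_{Xt}(\tilde u)=o(\|w\|_{L^2}).
\end{equation}
Put $f_s=\tilde u_s+B^*\Gamma(\tilde Y_s,s)$, and solve \eqref{state} with $v^\theta_s=-B^*\Gamma(X_s,s)+(1-\theta)f_s$. Then $v^0=\tilde u$, and $\|v^\theta-\tilde u\|_{L^2}=O(\theta)$ because $\Gamma$ is Lipschitz. By \eqref{square},
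\[
J_{Xt}(v^\theta)-J_{Xt}(\tilde u)=-\Big(\theta-\frac{\theta^2}2\Big)\|f\|_{L^2}^2 .
\]
With \eqref{critical}, this forces $f=0$. So $\tilde Y$ solves the closed loop equation and is the optimal state. The backward equation is linear in $Z$ with bounded coefficients, so it determines $\tilde Z$.
\end{proof}

\begin{rem}
Let $\sigma=0$, and let $X$ be constant on each of $N$ events of probability $1/N$. The optimal state and control keep this form. They therefore solve the problem of $N$ particles with the interaction $\frac1N\sum_jk(x_i,x_j)$. Under Theorem \ref{thm:main}, the optimal controls of the particles satisfy $|u_i-u_j|\le\sqrt\mu\,(\lambda+M_T)|x_i-x_j|$ for all $N$, all horizons and all initial positions. This is the kind of regularity sought in \cite{BR}.
\end{rem}

\subsection{BELLMAN EQUATION}

We write $\Gamma(X,t)=g(X,m,t)$, where $g$ is $L$-Lipschitz in $x$. Thus $g(\cdot,m,t)$ is the Lions derivative of $V$. We set
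\[
H(X,P,t)=F(X)+\ip{P}{\cA(t)X+c(t)+\cK(X)}-\frac12\|B^*P\|^2 .
\]
If $m$ has a density, then $D_xg$ is well defined $m$-almost everywhere, and we set
\[
\mathcal D(m,t)=\frac12\int\operatorname{tr}\big(\sigma\sigma^*D_xg(x,m,t)\big)dm(x).
\]
If $\sigma=0$, we set $\mathcal D=0$ for all $m$.

\begin{thm}\label{thm:bellman}
Let the problem be regular. If $\sigma=0$, or if the law $m$ of $X$ has a density, then $V(X,\cdot)$ is $C^1$ and
\begin{equation}\label{bellman}
-\frac{\partial V}{\partial t}(X,t)=H(X,D_XV(X,t),t)+\mathcal D(m,t),\qquad V(X,T)=F_T(X).
\end{equation}
For $\sigma=0$, $V$ is the only law invariant solution in $C^1(\cH\times[0,T])$ whose gradient is Lipschitz in $X$, uniformly in $t$.
\end{thm}

\begin{proof}
Take $X\in\cH_0$. We have $Y_{t+h}=X+\sigma(W_{t+h}-W_t)+h\beta+o(h)$ in $\cH$, where $\beta$ is the optimal drift at time $t$. By \eqref{flow} and the continuity of $\Gamma$,
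\begin{equation}\label{expand}
V(X,t)=V\big(X+\sigma(W_{t+h}-W_t),t+h\big)+hH(X,\Gamma(X,t),t)+o(h).
\end{equation}
Suppose that $m$ has a density. Let $G$ be a standard Gaussian vector independent of $X$, and let $m_r$ be the law of $X+\sqrt r\,\sigma G$. Gaussian integration by parts gives, for $r>0$,
\begin{equation}\label{heat}
\frac d{dr}V(X+\sqrt r\,\sigma G,s)=\frac1{2\sqrt r}\,\E\big(g(X+\sqrt r\,\sigma G,m_r,s)\cdot\sigma G\big)=\mathcal D(m_r,s).
\end{equation}
We claim that $\mathcal D(m_r,s)\to\mathcal D(m,t)$ as $(r,s)\to(0,t)$ with $r\ge0$. The densities of $m_r$ converge in $L^1$. The functions $g(\cdot,m_r,s)$ are $L$-Lipschitz and locally uniformly bounded. Along subsequences they converge locally uniformly, and their derivatives converge weak-$*$ in $L^\infty$. By continuity of $\Gamma$, each limit agrees $m$-almost everywhere with $g(\cdot,m,t)$. Two Lipschitz functions have the same derivative almost everywhere on the set where they agree. This proves the claim.

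In both cases, \eqref{expand} and \eqref{heat} show that \eqref{bellman} holds for the right derivative in $t$. The right hand side is continuous in $t$, so $V(X,\cdot)$ is $C^1$. For $\sigma=0$ both partial derivatives are jointly continuous. If $U$ is another solution in the stated class, the chain rule gives \eqref{square} with $U,D_XU$ in place of $V,\Gamma$. The feedback $-B^*D_XU$ defines a control, so $U=V$.
\end{proof}

\subsection{STATIONARY CASE}

\begin{thm}\label{thm:stationary}
Let $\sigma=0$, $c=0$, $k(0,0)=0$, and let $\cA$ be constant. Suppose that $F,F_T$ and their gradients vanish at $0$, and that the problem is regular with the same constant $L$ for all horizons. Write $V^T(X)$ for $V(X,0)$ when the horizon is $T$. Then there is a function $V^\infty$ with $L$-Lipschitz gradient such that
\[
H(X,DV^\infty(X))=0,\qquad |V^T(X)-V^\infty(X)|\le Ce^{-\nu T/L}\|X\|^2,
\]
with $C$ independent of $T$ and $X$.
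\end{thm}

\begin{proof}
We have $V^T\ge0=V^T(0)$, hence $DV^T(0)=0$ and $V^T\le\frac L2\|\cdot\|^2$. Along the optimal state $Y^T$, \eqref{flow} gives
\[
\frac d{ds}V^{T-s}(Y^T_s)\le-\frac\nu2\|Y_s^T\|^2\le-\frac\nu LV^{T-s}(Y^T_s).
\]
So $\nu\int_s^T\|Y^T_r\|^2dr\le Le^{-\nu s/L}\|X\|^2$. Since $\|\dot Y^T\|\le C\|Y^T\|$, we get $\|Y^T_s\|^2\le Ce^{-\nu s/L}\|X\|^2$. For $T_1>T$, extending one optimal control and restricting the other gives
\[
-\frac{M_T}2\|Y_T^{T_1}\|^2\le V^{T_1}(X)-V^T(X)\le\frac L2\|Y^T_T\|^2 .
\]
This proves the convergence and its rate. The gradients are $L$-Lipschitz, so they also converge, uniformly on bounded sets. Then $\partial_TV^T(X)=H(X,DV^T(X))$ has a limit. This limit is zero because $V^T(X)$ is bounded.
\end{proof}

\section{NECESSITY OF THE ASSUMPTIONS}\label{sec:converse}

\subsection{CHARACTERIZATION OF THE KERNELS}

\begin{thm}\label{thm:iff}
Let $k$ be $C^2$ with $|Dk|\le\gamma$, and consider problems with $B=\sqrt\mu\,I$. The following are equivalent.
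\begin{enumerate}
\item[(i)] $k(x,y)+k(y,x)$ is affine, and $|x-y|\,|D^2k(x,y)|$ is bounded.
\item[(ii)] For all $a,\nu,M,M_T$ there are $\mu_0$ and $L$ such that, for $\mu\ge\mu_0$, every problem with kernel $k$ or $-k$ satisfying \eqref{lin}, \eqref{cost} is regular with constant $L$, for all $T,\sigma,c$.
\item[(iii)] There are $\mu,T>0$ with the following property. In every problem with kernel $k$ or $-k$, with $\sigma=0$ and linear-quadratic costs, which satisfies \eqref{lin}, \eqref{cost} with $a=1+3\gamma$, $\nu=M_T=1$, $M=3$, every solution of \eqref{FB} gives an optimal control.
\end{enumerate}
\end{thm}

\begin{proof}
Assume (i). The symmetric part of $\pm k$ is affine and can be included in $\cA$ and $c$. The antisymmetric part satisfies \eqref{K2} by Remark \ref{rem:kernel}. So Theorem \ref{thm:main} gives (ii). Theorem \ref{thm:unique} shows that (ii) implies (iii). We now assume (iii).

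\emph{The symmetric part.} Put $S=D_1k(0,0)+D_2k(0,0)$. For $e\in\R^n$, take
\[
\cA=0,\quad c=\mu e-k(0,0),\quad F(X)=\frac12\|X\|^2-S^*e\cdot\E X,\quad F_T(X)=e\cdot\E X .
\]
Then $(Y,Z)=(0,e)$ solves \eqref{FB} on $[0,T]$. Let $\xi_s=\theta(s)\eta$, where $\eta\in\cH_0$ and $\theta$ is smooth with $\theta(0)=0$ and $0\le\theta\le1$. Equation \eqref{xi} defines a control $w$ which does not depend on $e$. By optimality and \eqref{identity},
\[
0\le C(\xi)+e\cdot\int_0^T\E\,\cR_k(0,\xi_s)\,ds\qquad\text{for all }e\in\R^n,
\]
where $C(\xi)$ does not depend on $e$. So the integral vanishes. Letting $\theta\to1$ on $(0,T]$, we obtain $\E k(\widehat\eta\,)=k(0,0)+S\,\E\eta$. We take first $\eta=x$, and then $\eta$ equal to $x$ or $y$ with probability $\frac12$ each. This gives
\[
k(x,y)+k(y,x)=2k(0,0)+S(x+y).
\]
Since $|S|\le2\gamma$, we can cancel the symmetric part of $\pm k$ by means of $A,\bar A,c$. So we may assume from now on that $k$ is antisymmetric and that (iii) holds with $a=1+\gamma$.

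\emph{The decay.} Fix $x_1\ne x_2$ and a unit vector $\eta=(\eta_1,\eta_2)\in\R^{2n}$. Put
\[
\varrho=|x_1-x_2|,\qquad e=\frac{x_1-x_2}\varrho,\qquad G=D^2k(x_1,x_2)(\eta,\eta).
\]
We must bound $\varrho|G|$. We may assume $G\ne0$ and, after replacing $k$ by $-k$ if necessary, $e\cdot G\le0$. Let $O$ be a symmetric orthogonal matrix with $Oe=-G/|G|$, and let $Q=2I+O$. Then $I\le Q\le3I$ and $Qe\cdot G\le-|G|$. We take $F(X)=\frac12\ip{QX}X$, $F_T=0$ and $\bar A=0$.

We now choose $A$ and $c$ so that two groups of agents remain at rest at $x_1$ and $x_2$. Solve
\[
-\dot q=A(s)^*q+\frac12\big(D_1k(x_1,x_2)+D_1k(x_2,x_1)\big)^*q+Qe,\qquad q(T)=0,
\]
where $A(s)=\big(\mu q(s)-k(x_1,x_2)/\varrho\big)e^*$. Since $|k(x_1,x_2)|\le\gamma\varrho$, we have $|\dot q+Qe|\le\mu|q|^2+2\gamma|q|$. So there is $h\in(0,T]$, depending only on $\mu,\gamma,T$, such that the solution exists on $[t,T]$, $t=T-h$, and satisfies
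\[
\mu|q(s)|\le1,\qquad |q(s)-(T-s)Qe|\le\frac{T-s}2 .
\]
In particular $|A(s)|\le1+\gamma$ and $q(s)\cdot G\le-\frac12(T-s)|G|$.

Split $\Omega$ into $E_1,E_2\in\cF_0$ of probability $\frac12$, and let $Y_s=x_i$ on $E_i$. The solution $Z$ of the backward equation takes a value $z_i(s)$ on $E_i$, and \eqref{adj} shows that $z_1-z_2=\varrho q$. The forward drifts on $E_1$ and $E_2$ differ by
\[
A(s)(x_1-x_2)+k(x_1,x_2)-\mu\varrho q(s)=0 .
\]
We choose $c(s)$ so that both vanish, and we extend $A$ and $c$ to $[0,t]$ by constants. Then $(Y,Z)$ solves \eqref{FB} on $[t,T]$, so it is optimal.

Take $\xi_s=\epsilon(s-t)\eta_i$ on $E_i$. By \eqref{sym},
\[
\ip{Z_s}{\cR_k(Y_s,\xi_s)}=\frac\varrho8\,\epsilon^2(s-t)^2\,q(s)\cdot G+o(\epsilon^2),
\]
uniformly in $s$. The other terms of \eqref{identity} are at most $C\epsilon^2$, with $C$ depending only on $\mu,\gamma,h$. We divide by $\epsilon^2$ and let $\epsilon\to0$. This gives $\varrho|G|h^4/192\le C$, which proves (i).
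\end{proof}

\begin{rem}
A kernel $k(x,y)=f(x)$ satisfies (i) only if $f$ is affine. So, in the sense of Theorem \ref{thm:iff}, the linearity of the drift in the mean field application of \cite{BCY} cannot be removed unless the drift depends on the law.
\end{rem}

\begin{rem}
Some condition such as \eqref{cheap} is needed. Let $n=1$, $\cA=0$, $c=0$, $\sigma=0$ and $k=K(x-y)$ with $K(z)=z/(1+z^2)$. If $\mu\nu<1/27$, there is $z>0$ with $K(z)DK(z)+\mu\nu z=0$. Take $F=\frac\nu2\|X\|^2$ and $F_T=\frac{K(z)}{2\mu z}\|X\|^2$. The constant pair $(Y,Z)=\pm\frac12(z,K(z)/\mu)$, with equally likely signs, solves \eqref{FB}. Its cost grows linearly in $T$, whereas steering all agents to $0$ has a bounded cost. So it is not optimal for large $T$.
\end{rem}

\subsection{INTERACTIONS WHICH ARE NOT RECIPROCAL}

Theorem \ref{thm:iff} concerns a family of problems. For convolution kernels, one autonomous problem already detects a failure of \eqref{K1}.

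\begin{thm}\label{thm:shock}
Let $k=K(x-y)$, where $K$ is $C^1$ with bounded derivative, $K(0)=0$, and $K$ is not odd. Let $\cA=0$, $c=0$, $B=\sqrt\mu\,I$ and $F=F_T=\frac12\|\cdot\|^2$. Then, for all $\mu,T>0$:
\begin{enumerate}
\item[(1)] if $\sigma=0$, equation \eqref{bellman} has no law invariant solution $U\in C^1(\cH\times[0,T])$ with $\|D_XU\|\le C(1+\|X\|)$;
\item[(2)] whatever $\sigma$ is, the problem is not regular.
\end{enumerate}
\end{thm}

\begin{proof}
Let $(y_s,z_s)$ be the optimal state and adjoint state of the deterministic linear quadratic problem in $\R^n$, without interaction, which starts from $x$ at time $0$. They are linear in $x$. Moreover
\[
y_s\cdot z_s=|y_T|^2+\int_s^T(|y_r|^2+|B^*z_r|^2)\,dr .
\]
So $z_s=0$ implies $y_s=0$, and then $x=0$. Thus $x\mapsto z_s$ is invertible for each $s$.

(1) Suppose that $U$ exists. The chain rule gives \eqref{square} with $U,D_XU$ in place of $V,\Gamma$, so $U\le V$. As $D_XU$ is a field, it maps constants to constants. By Peano's theorem and the growth bound, the feedback $-B^*D_XU$ has a deterministic trajectory from $x$. Hence $U(x,0)$ is the cost of a deterministic control. Since $K(0)=0$, the best deterministic control is $-B^*z$. It is therefore optimal among all controls.

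The pair $(y,z)$ solves \eqref{FB}, because $D_1k+D_2k=0$. Let $\xi_s=\pm\frac12\theta(s)\eta$ with equally likely $\cF_0$-measurable signs, where $\eta\in\R^n$ and $\theta\in C_c^\infty(0,T)$. The corresponding $w$ does not depend on $x$. So \eqref{identity} gives
\[
0\le C(\xi)+\frac14\int_0^Tz_s\cdot\big(K(\theta(s)\eta)+K(-\theta(s)\eta)\big)ds\qquad\text{for all }x .
\]
The integral is linear in $x$, so it vanishes. Letting $\theta$ tend boundedly to the indicator of an arbitrary interval, we find $z_s\cdot(K(\eta)+K(-\eta))=0$ for all $s$ and $x$. So $K$ is odd, a contradiction.

(2) Here $z_s=\rho(s)x$ with $\rho>0$. Suppose that the problem is regular. Fix $e\in\R^n$ and a centred $X\in\cH_0$, and start from $X+Re$ with $R>0$. The centred part of the state, and hence $j_s=\E K([X_s])$, depends only on the centred part $\tilde v$ of the control. The mean satisfies $\frac d{ds}\E X_s=j_s+\sqrt\mu\,\E v_s$. Minimizing over $\E v$ is a linear quadratic problem, and leaves the cost
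\[
C_0R^2+R\int_0^T\rho(s)\,e\cdot j_s\,ds+\Phi(\tilde v),
\]
where $C_0$ is a constant and $\Phi\ge0$ does not depend on $R$. Let $j^R$ correspond to the optimal control. Then $\limsup_{R\to\infty}\int\rho\,e\cdot j^R\le\int\rho\,e\cdot j$ for every fixed $\tilde v$. For $\eta\in\cH_0$, the feedback $-N(X_s-\eta)$ gives $X_s\to\eta$ boundedly in $\cH$ as $N\to\infty$, for each $s>0$. Therefore
\[
\limsup_{R\to\infty}\int_0^T\rho\,e\cdot j^R\,ds\le j_*\int_0^T\rho\,ds,\qquad j_*=\inf_{\eta\in\cH_0}e\cdot\E K([\eta]).
\]
On the other hand, by \eqref{cone} the drift of $[Y_s]$ is at most $C|[Y_s]|$. So $|j^R_s-\E K([X])|\le C\sqrt s$, uniformly in $R$. Since $e\cdot j_s^R\ge j_*$, it follows that $j_*$ is finite and equals $e\cdot\E K([X])$. As $X$ and $e$ are arbitrary, $\E K([X])$ does not depend on $X$, and so it vanishes. Taking $X$ with two equally likely values shows that $K$ is odd, a contradiction.
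\end{proof}

\section{APPLICATION TO THE VLASOV EQUATION}\label{sec:vlasov}

\subsection{SETTINGS AND RESULT}

The state $x=(x^1,x^2)\in\R^d\times\R^d$ now consists of a position and a velocity, and
\begin{equation}\label{newton}
dX^1_s=X^2_s\,ds,\qquad dX^2_s=\big(A_1X^1_s+A_2X^2_s+\E'K([X^1_s])+v_s\big)ds+\sigma_0\,dW_s,
\end{equation}
with constant matrices $A_1,A_2,\sigma_0$. This is \eqref{state} with $k(x,y)=(0,K(x^1-y^1))$ and a controllable pair $(A,B)$. The law solves a controlled Vlasov equation, or a Vlasov--Fokker--Planck equation if $\sigma_0\ne0$. We assume that $K$ is $C^2$ and that, for some $\delta\in(0,1)$,
\begin{equation}\label{force}
K(0)=0,\qquad |DK(z)|\le\kappa(1+|z|)^{-\delta},\qquad |D^2K(z)|\le\kappa\,\omega(z),
\end{equation}
where $\omega(z)=(1+|z|)^{-1-\delta}$. Multiples of the softened Coulomb force $z(\epsilon^2+|z|^2)^{-d/2}$, of either sign, are examples. Condition \eqref{K2} fails unless $K=0$, because $D^2k$ does not decay in the relative velocity.

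\begin{thm}\label{thm:vlasov}
We assume \eqref{cost} and \eqref{force}. There are $\kappa_0,L>0$, depending only on $d,\delta,A_1,A_2,\nu,M,M_T$ and an upper bound for $|\sigma_0|$, with the following property. If $K$ is odd and $\kappa\le\kappa_0$, the problem \eqref{newton}, \eqref{J} is regular with constant $L$ for every $T$. Thus Theorems \ref{thm:unique} and \ref{thm:bellman} apply, and so does Theorem \ref{thm:stationary} under its additional assumptions.

If $K$ is not odd, $\sigma_0=0$ and $F=F_T=\frac12\|\cdot\|^2$, then conclusion (1) of Theorem \ref{thm:shock} holds for every $T>0$, however small $\kappa$ is.
\end{thm}

\begin{rem}
Strong forces are covered when the state costs are large. Let $A_1=A_2=0$, and use the costs $\alpha^4F(X^1,X^2/\alpha)$ and $\alpha^3F_T(X^1,X^2/\alpha)$. Multiply time by $\alpha$, and divide the velocity by $\alpha$ and the control by $\alpha^2$. We obtain the problem with costs $F,F_T$, force $\alpha^{-2}K$ and noise $\alpha^{-3/2}\sigma_0$. So any odd $K$ satisfying \eqref{force} gives a regular problem, for all horizons, once $\alpha^2\ge\max(1,\kappa/\kappa_0)$.
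\end{rem}

\subsection{AN ESTIMATE ON CLOSE ENCOUNTERS}

Let $K$ be odd and $\kappa\le1$. Fix an even smooth function $\chi:\R^{2d}\to[0,1]$, supported in the unit ball and equal to $1$ near $0$. Put
\[
\chi_N(\zeta)=\chi(\zeta/N),\qquad k_N(x,y)=\chi_N(x-y)\,k(x,y),\qquad k_\infty=k .
\]
These kernels are antisymmetric. Since $|K(z)|\le\kappa|z|$, we have $|Dk_N|\le C\kappa$ uniformly in $N$. For finite $N$ they satisfy \eqref{K2} by Remark \ref{rem:kernel}, with a constant depending on $N$. The next estimate replaces Proposition \ref{prop:first}. It holds only after integration in time.

\begin{prop}\label{prop:morawetz}
Let $1\le N\le\infty$. Let $(Y,Z)$ solve \eqref{FB} for $k_N$ and satisfy \eqref{cone2} with a constant $L$. Then every solution of \eqref{xi} satisfies
\[
\int_t^T|\ip{Z}{\cR_{k_N}(Y,\xi)}|\,ds\le C_L\,\kappa\Big(\|\xi_t\|^2+\int_t^T\|\xi_s\|^2ds\Big),
\]
where $C_L$ depends only on $L,d,\delta,A_1,A_2$ and an upper bound for $|\sigma_0|$.
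\end{prop}

\begin{proof}
\emph{The remainder.} We first show that
\begin{equation}\label{taylor}
|K(z+h)-K(z)-DK(z)h|\le C\kappa\,\omega(z)|h|^2 .
\end{equation}
For $|h|\le(1+|z|)/2$ this follows from the bound on $D^2K$. For $|h|>(1+|z|)/2$, integration of $DK$ along the segment gives $|K(z+h)-K(z)|\le C\kappa|h|^{1-\delta}$. Both this quantity and $|DK(z)h|$ are then at most $C\kappa\,\omega(z)|h|^2$.

Regard $k$ and $k_N$ as functions of $\zeta=x-y$. Let $r,r_N,r_\chi$ be the Taylor remainders of $k,k_N,\chi_N$ at $\zeta$ for an increment $\eta$. Then
\[
r_N=\chi_N(\zeta)\,r+\big(\chi_N(\zeta+\eta)-\chi_N(\zeta)\big)\big(k(\zeta+\eta)-k(\zeta)\big)+r_\chi\,k(\zeta).
\]
We have $|\zeta|\,|\chi_N(\zeta+\eta)-\chi_N(\zeta)|\le C|\eta|$ and $|\zeta|^2|r_\chi|\le C|\eta|^2$. For $|\zeta|\le2N$ these bounds follow from those on the derivatives of $\chi$. For $|\zeta|>2N$ the left sides vanish unless $|\eta|\ge|\zeta|/2$. Together with \eqref{taylor}, this gives
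\[
|\zeta|\,|r_N|\le C\kappa\big(|\eta|^2+\omega(\zeta^1)\,|\zeta^2|\,|\eta^1|^2\big).
\]
From now on $\zeta_s=[Y_s]$ and $\eta_s=[\xi_s]$. By \eqref{sym} and \eqref{cone2}, it remains to prove that
\begin{equation}\label{encounter}
\E\int_t^T\omega(\zeta^1_s)\,|\zeta^2_s|\,|\eta^1_s|^2ds\le C\,\E\Big(|\eta_t|^2+\int_t^T|\eta_s|^2ds\Big).
\end{equation}

\emph{The multiplier.} On $\Omega\times\Omega$ we have
\[
d\zeta^1=\zeta^2ds,\qquad d\zeta^2=\beta\,ds+\sigma_0(dW-dW'),\qquad \dot\eta^1=\eta^2 .
\]
Here $|\beta|\le C|\zeta|$, by \eqref{cone2} and the Lipschitz bound on $k_N$. Define $\phi(z)=f(\sqrt{1+|z|^2})$ with $f(\tau)=\tau-\tau^{1-\delta}$. For $\tau=\sqrt{1+|z|^2}$ we have $\delta\le f'(\tau)\le1$ and $f''(\tau)=\delta(1-\delta)\tau^{-1-\delta}$. So $|D\phi|\le1$ and
\[
D^2\phi(z)=f''(\tau)\frac{zz^*}{\tau^2}+\frac{f'(\tau)}\tau\Big(I-\frac{zz^*}{\tau^2}\Big)\ge\delta(1-\delta)\,\omega(z)I .
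\]
We set
\[
\psi(\zeta)=\frac{D\phi(\zeta^1)\cdot\zeta^2}{\rho}-1,\qquad \rho=\sqrt{1+|\zeta|^2},
\]
so that $-2\le\psi\le0$. The first derivative of $\psi$ in $\zeta^2$ is at most $2/\rho$, and the second is bounded. Therefore the It\^o drift of $\psi(\zeta_s)$ is at least
\[
\frac{D^2\phi(\zeta^1)\zeta^2\cdot\zeta^2}\rho-\frac{(D\phi(\zeta^1)\cdot\zeta^2)(\zeta^1\cdot\zeta^2)}{\rho^3}-C\ \ge\ \delta(1-\delta)\,\omega(\zeta^1)|\zeta^2|-C-2 .
\]
For the last inequality we used $|\zeta^2|\le|\zeta^2|^2/\rho+1+|\zeta^1|$ and $(1+|z|)\omega(z)\le1$. It follows that the drift of $\psi(\zeta_s)|\eta^1_s|^2$ is at least
\[
\delta(1-\delta)\,\omega(\zeta^1)\,|\zeta^2|\,|\eta^1|^2-C|\eta|^2 .
\]
This process is nonpositive, and its initial value is at least $-2|\eta_t|^2$. We localize its martingale part, take expectations and use monotone convergence. This proves \eqref{encounter}.
\end{proof}

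\subsection{PROOF OF THEOREM \ref{thm:vlasov}}

\begin{proof}
Let $K$ be odd.

\emph{A barrier.} Since $(A,B)$ is controllable, there are matrices $\Theta$ and $Q=Q^*>0$ such that $Q(A-B\Theta)+(A-B\Theta)^*Q=-2I$. We put
\[
L=\nu+|Q|\big(|\Theta|^2+M+\nu+M_T|Q^{-1}|\big)\ge M_T .
\]
We choose $\kappa_0\le1$ so that $C_L\kappa_0\le\nu/4$, and so that $2|Q|\,|Dk_N|\le1$ for all $N$ when $\kappa\le\kappa_0$. Then \eqref{identity} and Proposition \ref{prop:morawetz} give
\[
\Delta(\xi_t,w)\ge-\frac\nu4\|\xi_t\|^2+\frac12\int_t^T\|w\|^2ds,
\]
which implies \eqref{lower}. For $w=-\Theta\xi$ we have $\frac d{ds}\ip{Q\xi}\xi\le-\|\xi\|^2$. Hence
\[
\int_t^T\|\xi\|^2ds\le|Q|\,\|\xi_t\|^2,\qquad \|\xi_T\|^2\le|Q|\,|Q^{-1}|\,\|\xi_t\|^2 .
\]
With \eqref{identity} and Proposition \ref{prop:morawetz}, this gives \eqref{upper}. So the constant $L$ is a barrier for every $k_N$, including $k_\infty$. By Proposition \ref{prop:continuation}, the problem is regular with constant $L$ for every finite $N$.

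\emph{Removing the cutoff.} Fix $t$ and $X$, and mark the objects associated with $k_N$ by a superscript $N$. The constants below do not depend on $N$. The costs $F,F_T$ have affine minorants, so $J^N(v)\ge\frac14\|v\|_{L^2}^2-C$. As $J^N(u^N)\le J^N(0)\le C$, the controls $u^N$ are bounded in $L^2$. Hence $Y^N$ and $Z^N$ are bounded in $C([t,T];\cH)$. Applying $\E'$ to \eqref{cone} gives $|Z^N_s|\le C(1+|Y^N_s|)$. By Gronwall's lemma along each path,
\[
\sup_s|Y^N_s|\le C\Big(1+|X|+\sup_{s\le T}|W_s|\Big),
\]
and the right side is square integrable. Thus $\sup_s\|\cK^{N_1}(Y^N_s)-\cK^N(Y^N_s)\|\to0$ as $N,N_1\to\infty$. By stability of \eqref{state}, $J^{N_1}(u^N)-J^N(u^N)\to0$. Now \eqref{lower} yields
\[
\frac12\|u^N-u^{N_1}\|_{L^2}^2\le J^N(u^{N_1})-J^N(u^N)+J^{N_1}(u^N)-J^{N_1}(u^{N_1})\longrightarrow0 .
\]
So $u^N$ has a limit $u$, and $Y^N$ converges in $C([t,T];\cH)$ to the state $Y$ which $u$ produces for the kernel $k$.

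Let $Z$ solve the backward equation of \eqref{FB} along $Y$. The matrices $Dk_N(\widehat Y^N_s)$ are bounded and converge in probability to $Dk(\widehat Y_s)$. Hence
\[
\int_t^T\big\|\big(D\cK^N(Y^N_s)-D\cK(Y_s)\big)^*Z_s\big\|\,ds\to0,
\]
and Gronwall's lemma gives $Z^N\to Z$ in $C([t,T];\cH)$. Thus $u=-B^*Z$ and $(Y,Z)$ solves \eqref{FB}. The $L$-Lipschitz fields $\Gamma^N(\cdot,t)$ converge pointwise, so their limit $\Gamma(\cdot,t)$ is an $L$-Lipschitz field, and $Z_s=\Gamma(Y_s,s)$. This is (a) of Definition \ref{def:regular}. By Lemma \ref{lem:cone}, \eqref{cone2} holds. Since $L$ is a barrier for $k$, (b) and (c) follow as in Proposition \ref{prop:continuation}.

\emph{Forces which are not odd.} The proof of Theorem \ref{thm:shock}(1) applies with the present matrices $A,B$ and the variation $\xi_s=\pm\frac12(\theta(s)\eta,\dot\theta(s)\eta)$, $\eta\in\R^d$. This variation solves \eqref{xi} for a control $w$ which does not depend on the starting point $x$. If a solution $U$ existed, we would obtain $z_s\cdot(0,K(\eta)+K(-\eta))=0$ for all $s$ and $x$. Since $x\mapsto z_s$ is invertible, $K$ would be odd.
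\end{proof}

\end{document}
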